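\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{problem}{\bf Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tp}{\mathrm{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Data Length for Mean Field Equilibrium Computation in Stable LQG Populations with Partial Probing and Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the computation of an $\varepsilon$-Nash equilibrium of a continuous-time linear quadratic Gaussian (LQG) game with $N$ agents and unknown dynamics. The data are a single noisy run in which $p$ agents receive bounded probing signals and $k$ agents are observed, where $\max(k,p)\ge2$. No symmetry of the coupling matrices is required. We assume that the game has a stabilizing mean field solution, and that the population is stable and controllable, has nondegenerate noise, and starts the run from centered Gaussian states. For small $\varepsilon$ above a constant multiple of $1/N$, our algorithm returns an $\varepsilon$-Nash equilibrium with probability $1-\delta$ from a run whose length is of order $1+N^2\log(1/\delta)/(k(k+p^2)\varepsilon)$. Under a first-order sensitivity condition, this order is locally minimax optimal among all adaptive experiments that return a common affine policy from a fixed bounded stabilizing class. In this setting, access to order $N^{2/3}$ agents is necessary and sufficient for a data length independent of $N$.
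\end{abstract}

\begin{IEEEkeywords}
Nash equilibrium, linear quadratic Gaussian game, data-driven control, experiment design, minimax lower bound
\end{IEEEkeywords}

\section{Introduction}
Mean field game theory \cite{hcm,ll} constructs decentralized strategies for many competing agents by replacing their average with a deterministic trajectory. In the linear quadratic Gaussian (LQG) case with discounted costs, the strategies come from two algebraic Riccati equations (AREs) \cite{hz}. A standard ARE gives the feedback gain. A second ARE, which is nonsymmetric in general, gives the feedforward term.

Several methods compute these strategies when the dynamics are unknown. Adaptive control was used in \cite{kc}. Integral reinforcement learning (IRL), which implements Kleinman's iteration \cite{kleinman} from trajectories \cite{jj}, was applied to cost-coupled games in \cite{xsh}. A value iteration that needs no initial stabilizer was given in \cite{li}. Recent extensions treat several classes of cost-coupled agents under a symmetry condition \cite{zg} and social control of finite populations \cite{gww}. The IRL convergence theorems assume exact expectations, which are approximated in practice by repeating the experiment. In discrete time, quantitative guarantees are known for actor-critic methods \cite{fu} and for fully observed mean field teams \cite{gagrani}.

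The closest work is that of Xu, Chen, Wang and Shen \cite{xu}, who allow coupling in both the dynamics and the costs. They observe that the expected difference of two agents and the expected population average obey two separate linear systems. Given these expected trajectories, two rank conditions and a stabilizing initial gain, they obtain the feedback gain by IRL with local quadratic convergence. They obtain the feedforward term by identification, or by IRL if both coupling matrices are multiples of the identity. Their implementation records two agents, but it probes all $N$ agents and averages over repeated runs. The error caused by finitely many runs is not analyzed.

This paper replaces the exact expectations by one sample path and determines how long that path must be when $p$ agents are probed and $k$ are observed. The difficulty is that the population average is hidden, and that a few agents can hardly move it. The contributions are as follows.

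1) Under conditions (A1)--(A4) of Sec.~\ref{sec2}, and for $\max(k,p)\ge2$, we construct noisy data for the two systems of \cite{xu} from one run with a centered Gaussian start. The rank conditions are proved rather than assumed. For $C_0/N\le\varepsilon\le\varepsilon_0$ and $\delta\le1/8$, an $\varepsilon$-Nash equilibrium of the $N$-agent game is obtained with probability $1-\delta$ from a run of length
\begin{equation}\label{law}
T\asymp 1+\frac{N^2}{k(k+p^2)}\,\frac{\log(1/\delta)}{\varepsilon}.
\end{equation}

2) Under the sensitivity condition (A5), we prove that \eqref{law} is optimal in $N,k,p,\varepsilon$ and $\delta$ simultaneously. The lower bound allows adaptive probing and holds in every small neighborhood of the given model. It concerns common affine policies from a fixed bounded stabilizing class. Thus, adding probed agents does not improve the order until $p$ exceeds $\sqrt{k}$. Moreover, probing and observing $N^{2/3}$ agents is as informative as probing all agents and observing two.

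3) With exact data as in \cite{xu}, the computational step gives both gains with error $O(\gamma^{2^j})$, $\gamma<1$, after $j$ iterations. It needs only (A1), (A2) and weaker rank conditions, and no initial stabilizing gain. This step combines least squares with the classical matrix sign iteration \cite{roberts}, and we do not claim these ingredients as new.

Other ideas are borrowed as well. Differences and averages are also separated in \cite{gagrani}. Inference of mean field interactions from fluctuations was studied for Hawkes processes in \cite{df}, and a loss factor $N/k$ under partial observation appears in \cite{liu}. Those models have no inputs. Periodic excitation and change-of-measure arguments are standard in linear identification \cite{jp,wj}, and lower bounds for learning partially observed LQG controllers are given in \cite{zs,lee}. To our knowledge, the joint dependence on $p$ and $k$ in \eqref{law} and its optimality under adaptive probing are new.

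Sec.~\ref{sec2} states the problem. Sec.~\ref{sec3} develops and analyzes the algorithm, and Sec.~\ref{sec4} proves the lower bound. Sec.~\ref{sec5} gives examples, and Sec.~\ref{sec6} concludes.

{\bf Notation:} $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the spectral norm, and $\dagger$ the pseudoinverse. The norm of a tuple of matrices is the sum of their norms. We write $[X;U]$ for vertical stacking, $e_i$ for unit vectors and $\mathbf 1$ for the vector of ones. A matrix $M$ is \emph{$\rho$-stable} if $M-\frac\rho2I$ is Hurwitz. We set $\|z\|_\rho^2=\E\int_0^\infty e^{-\rho t}|z|^2\dd t$ and $\|z\|_T^2=\int_0^T|z|^2\dd t$. The Hilbert--Schmidt norm is $\|\cdot\|_{\rm HS}$, and $\KL$ is relative entropy. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Problem formulation}\label{sec2}
Agent $i\in\{1,\dots,N\}$ has state $x_i\in\mathbb R^n$, input $u_i\in\mathbb R^m$, and dynamics and cost
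\begin{align}
\dd x_i&=(Ax_i+Gx_{(N)}+Bu_i)\dd t+D\dd w_i,\label{sys}\\
J_i&=\|Q^{1/2}(x_i-\Gamma x_{(N)})\|_\rho^2+\|R^{1/2}u_i\|_\rho^2.\label{cost}
\end{align}
Here $x_{(N)}=\frac1N\sum_ix_i$, $Q\ge0$, $R>0$, $\rho>0$, and the $w_i$ are independent standard Brownian motions. The initial states of the game are i.i.d., independent of the noise, with mean $\bar x_0$ and finite second moment. The set $\mathcal U_i$ consists of the inputs adapted to $x_i$ with $\|u_i\|_\rho<\infty$. The quantities $Q,R,\Gamma,\rho,\bar x_0,N$ are known, while $A,B,G,D$ are not.

Put $S=BR^{-1}B^\tp$ and $F=A-\frac\rho2I$. The AREs are
\begin{align}
0&=P_{11}F+F^\tp P_{11}-P_{11}SP_{11}+Q,\label{are1}\\
0&=P_{12}(F+G)+F^\tp P_{12}-P_{12}SP_{12}+Q-Q\Gamma,\label{are2}
\end{align}
and the associated block matrices are
\begin{equation}\label{ham}
\mathcal H_1=\begin{bmatrix}F&-S\\-Q&-F^\tp\end{bmatrix},\quad
\mathcal H_2=\begin{bmatrix}F+G&-S\\Q\Gamma-Q&-F^\tp\end{bmatrix}.
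\end{equation}
We use the two solvability conditions of \cite{xu}.
\begin{enumerate}
\item[(A1)] $(F,B)$ is stabilizable and $(F,Q^{1/2})$ is observable.
\item[(A2)] $\mathcal H_2$ has $n$ eigenvalues in each of the open left and right half-planes, and its stable subspace is the range of $[I;P_{12}^*]$ for some $P_{12}^*$.
\end{enumerate}
Under (A1), $\mathcal H_1$ has the same properties, with a matrix $P_{11}^*>0$. The matrices $P_{11}^*,P_{12}^*$ are the stabilizing solutions of \eqref{are1}--\eqref{are2} \cite{kleinman,hz}. With $K_\iota^*=R^{-1}B^\tp P_{1\iota}^*$, $\iota=1,2$, both $A-BK_1^*$ and $A+G-BK_2^*$ are $\rho$-stable. The mean field strategy is $u_i=-K_1^*x_i-f^*(t)$, where
\begin{equation}\label{mf}
f^*=(K_2^*-K_1^*)\bar x^*,\quad \bar x^*(t)=e^{(A+G-BK_2^*)t}\bar x_0.
\end{equation}
Under this strategy $x_{(N)}-\bar x^*$ has drift matrix $A+G-BK_1^*$. With nondegenerate noise, $\|x_{(N)}\|_\rho$ is therefore finite only if the following holds.
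\begin{enumerate}
\item[(A3)] $A+G-BK_1^*$ is $\rho$-stable.
\end{enumerate}

Data are collected before the game is played, while the population operates under a known gain $K^0$, possibly zero.

\begin{definition}\label{defexp}
A \emph{$(k,p,T)$-experiment}, $1\le k,p\le N$, is one run of \eqref{sys} on $[0,T]$ from i.i.d.\ $\mathcal N(0,\Sigma_0)$ states, $\Sigma_0\ge0$, with
\[
u_i=-K^0x_i+\ell_i,\quad |\ell_i(t)|\le1,\quad \ell_i=0\ \text{for } i>p.
\]
Only $x_1,\dots,x_k$ are recorded. The $\ell_i$ may be measurable nonanticipative functions of the record and of an independent random seed. We require that the closed loop have a unique solution on each $[0,t]$ for all model parameters, initial states and continuous noise paths. A \emph{learner} is an experiment together with an output computed from the record and the seed.
\end{definition}

This covers Lipschitz feedback, as well as arbitrary redesign of open-loop signals at finitely many instants. Put $A_0=A-BK^0$, $A_1=A_0+G$ and $\Sigma=DD^\tp$.
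\begin{enumerate}
\item[(A4)] $A_0$ and $A_1$ are Hurwitz, $(A,B)$ and $(A+G,B)$ are controllable, and $\Sigma>0$.
\end{enumerate}

We parametrize the model by $\theta=(A_0,B,G)$ and fix $\theta_0$ satisfying (A1)--(A4). A pair $\pi=(K,f)$ with deterministic $f$ denotes the common policy $u_i=-Kx_i-f(t)$, and $\pi^*=(K_1^*,f^*)$. Fix any class
\[
\Pi=\{(K,f):K\in\mathcal K,\ \|f\|_\rho\le f_{\max}\}
\]
with $\mathcal K$ compact, such that at $\theta_0$ the policy $\pi^*$ is interior to $\Pi$, and $A-BK$ and $A+G-BK$ are $\rho$-stable for all $K\in\mathcal K$. All these conditions are open in $\theta$. Let $\Theta$ be any closed ball of positive radius about $\theta_0$ on which they hold. Constants may depend on $\Theta,\Pi,K^0,D$, the cost and the initial laws. They never depend on $N,k,p,T$ or on the accuracy and confidence levels.

The Nash gap of $\pi$ is
\[
\varepsilon_N(\pi)=J_1(\pi,\pi)-\inf_{u_1\in\mathcal U_1}J_1(u_1,\pi),
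\]
where the second argument is the policy of agents $2,\dots,N$. By symmetry, $\pi$ is an $\varepsilon$-Nash equilibrium if and only if $\varepsilon_N(\pi)\le\varepsilon$. A learner \emph{succeeds at level $\varepsilon$} if its output belongs to $\Pi$ and has gap at most $\varepsilon$.

\begin{lemma}\label{lemgap}
Let $d(\pi)=\|K-K_1^*\|+\|f-f^*\|_\rho$. There is $N_0$ such that, for $N\ge N_0$, $\theta\in\Theta$ and $\pi\in\Pi$,
\[
c\,d(\pi)^2-C/N\le\varepsilon_N(\pi)\le C\,d(\pi)^2+C/N.
\]
\end{lemma}
The proof is in Appendix~\ref{appA}.

\begin{problem}\label{prob}
Determine the order of $T^*(\varepsilon,\delta)$, the infimum of all $T\ge1$ for which some learner using a $(k,p,T)$-experiment succeeds at level $\varepsilon$ with probability at least $1-\delta$ for every $\theta\in\Theta$. Give an algorithm that attains this order.
\end{problem}

Throughout, we write
\begin{equation}\label{index}
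q=\min(k,p),\quad \kappa=\frac kN,\quad \cI=\frac{k(k+p^2)}{N^2}.
\end{equation}
Note that $kp^2/N^2\le q$, and hence $\cI\le2q$.

\section{Equilibrium computation from a single run}\label{sec3}
We first transform the record into two triples of data matrices. We then compute the gains from these triples, and finally bound the error. In this section $\max(k,p)\ge2$.

\subsection{System transformation and data collection}
The differences $x_i-x_{(N)}$ have drift matrix $A_0$, and $x_{(N)}$ has drift matrix $A_1$. Let $h_\iota[v](t)=\int_0^te^{A_\iota(t-t')}Bv(t')\dd t'$ for $\iota=0,1$, and let $\ell_{(N)}=\frac1N\sum_i\ell_i$. Then, path by path,
\begin{equation}\label{dec}
x_i=x_i^0+h_0[\ell_i-\ell_{(N)}]+h_1[\ell_{(N)}],
\end{equation}
where $x_i^0$ is the state without probing.

Let $\xi_0,\xi_1$ be independent solutions of $\dd\xi_\iota=A_\iota\xi_\iota\dd t+D\dd w$ with initial law $\mathcal N(0,\Sigma_0)$. For $b\in\mathbb R^N$ write $b\cdot x=\sum_ib_ix_i$. Splitting $b$ into its components parallel and orthogonal to $\mathbf 1$ gives, in law,
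\begin{equation}\label{modes}
b\cdot x^0=\sqrt{|b|^2-\sigma^2}\,\xi_0+\sigma\xi_1,\quad \sigma=\mathbf 1^\tp b/\sqrt N.
\end{equation}
In particular,
\begin{equation}\label{cov}
\|\mathrm{Cov}(b\cdot x^0(t),b\cdot x^0(t'))\|\le C|b|^2e^{-c|t-t'|}.
\end{equation}

Let $\omega_{ij}=2\pi((i-1)(n+1)+j)$ for $1\le i\le m$ and $1\le j\le n+1$. Let the vector $\phi(t)$ list all $\sin\omega_{ij}t$ and $\cos\omega_{ij}t$. The basic probing signal is
\[
\ell(t)=\frac1{m(n+1)}\sum_{i,j}e_i\sin\omega_{ij}t.
\]
It has period one, and $|\ell|\le1$. Put $\tau=\lfloor T/2\rfloor$. For a path $z$ on $[0,\tau]$, define the triple $\cL[z]=(X,U,V)$ by
\begin{gather*}
X=\frac1\tau\int_0^\tau z\phi^\tp\dd t,\quad
U=\frac1\tau\int_0^\tau(\ell-K^0z)\phi^\tp\dd t,\\
V=\frac1\tau\Big([z\phi^\tp]_0^\tau-\int_0^\tau z\dot\phi^\tp\dd t\Big).
\end{gather*}
Define also the triple $\cM[z]=(X,-K^0X,V)$ by
\begin{align*}
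X&=\frac1\tau\sum_{j=0}^{\tau-1}\Big(\int_j^{j+1}z\,\dd t\Big)z(j)^\tp,\\
V&=\frac1\tau\sum_{j=0}^{\tau-1}(z(j+1)-z(j))z(j)^\tp.
\end{align*}
These are classical modulating-function and Yule--Walker statistics, respectively.

Choose a probing pattern $a\in\mathbb R^N$ and weights $b\in\mathbb R^N$ as follows.
\begin{itemize}
\item If $q\ge2$, let $a_i=(-1)^i$ for $i\le2\lfloor q/2\rfloor$ and $a_i=0$ otherwise, and let $b=a/|a|^2$.
\item If $p=1<k$, let $a=e_1$ and $b=e_1-e_2$.
\item If $k=1<p$, let $a=e_1-e_2$ and $b=e_1$.
\end{itemize}
In each case $a$ is supported on the probed agents, $b$ is supported on the observed agents, and
\begin{equation}\label{ab}
a^\tp b=1,\quad(\mathbf 1^\tp a)(\mathbf 1^\tp b)=0,\quad|b|^2\le2/q.
\end{equation}
Let $y=\frac1k\sum_{i\le k}x_i$. The experiment depends on which term of $\cI$ is larger.

\emph{Case $k\le p^2$.} Apply $\ell_i=a_i\ell$ on $[0,\tau)$, and then $\ell_i=\ell$ for all $i\le p$ on $[\tau,2\tau]$. For $0\le t\le\tau$ set $\tilde x(t)=b\cdot x(t)$ and
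\begin{equation}\label{active}
\bar x(t)=\frac Np\Big[y(\tau+t)-\Big(\frac qk-\frac pN\Big)\tilde x(t)\Big].
\end{equation}
The data are $\tilde\cD=\cL[\tilde x]$ and $\bar\cD=\cL[\bar x]$. The subtraction removes the response of the difference modes and leaves the response of the hidden average.

\emph{Case $k>p^2$.} Apply no probing on $[0,\tau)$, and then $\ell_i=a_i\ell$ on $[\tau,2\tau]$. Set $\tilde x(t)=b\cdot x(\tau+t)$, $\tilde\cD=\cL[\tilde x]$ and
\begin{equation}\label{passive}
\bar\cD=\frac1\kappa\Big(\cM[\sqrt k\,y]-(1-\kappa)\cM\Big[\frac{x_1-x_2}{\sqrt2}\Big]\Big).
\end{equation}

We call triples $\tilde\cD=(\tilde X,\tilde U,\tilde V)$ and $\bar\cD=(\bar X,\bar U,\bar V)$ \emph{exact} if, respectively,
\begin{align}
\tilde V&=A\tilde X+B\tilde U,&&\mathrm{rank}[\tilde X;\tilde U]=n+m,\label{ex1}\\
\bar V&=(A+G)\bar X+B\bar U,&&\mathrm{rank}\,\bar X=n.\label{ex2}
\end{align}
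The next lemma identifies the exact triples that our data approximate. We abbreviate $h_\iota=h_\iota[\ell]$.

\begin{lemma}\label{lempe}
There is $\tau_0$ such that, for $\tau\ge\tau_0$ and $\theta\in\Theta$, the triple $\cL[h_0]$ satisfies \eqref{ex1}, and $\cL[h_1]$ and $\E\cM[\xi_1]$ satisfy \eqref{ex2}. These triples have norm at most $C$, and the matrices in the rank conditions have smallest singular value at least $c$.
\end{lemma}
\begin{IEEEproof}
Boundedness follows from (A4). The linear relations for $\cL[h_\iota]$ follow from $\dot h_\iota=A_\iota h_\iota+B\ell$ by integration by parts.

The path $h_\iota$ is the sum of a periodic function and an exponentially decaying one. Hence $[X;U+K^0X]$ converges at rate $O(1/\tau)$, uniformly on $\Theta$. Up to a common nonzero factor, the columns of the limit are the real and imaginary parts of
\[
[(\mathrm i\omega_{ij}I-A_\iota)^{-1}Be_i;\ e_i].
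\]
Suppose that a real vector $[v_1;v_2]$ is orthogonal to these columns. For each $i$, the rational function $v_1^\tp(sI-A_\iota)^{-1}Be_i+v_2^\tp e_i$ then has $n+1$ zeros and a numerator of degree at most $n$, so it vanishes identically. Thus $v_2=0$, and controllability gives $v_1=0$. The limit has full row rank, and compactness of $\Theta$ makes the bound uniform.

For $\E\cM[\xi_1]$, let $\Lambda=\frac1\tau\sum_{j<\tau}\mathrm{Cov}\,\xi_1(j)$. Since $\Sigma>0$, we have $\Lambda\ge cI$ for $\tau\ge2$. The Markov property gives
\[
\E V=(e^{A_1}-I)\Lambda,\qquad \E X=A_1^{-1}(e^{A_1}-I)\Lambda.
\]
Hence $\E V=A_1\E X=(A+G)\E X+B\,\E U$. The inverse of $\E X$ is uniformly bounded because $A_1$ is Hurwitz.
\end{IEEEproof}

\subsection{Data-based iteration}
Given two triples, compute
\begin{equation}\label{ls}
[\hat A,\hat B]=\tilde V[\tilde X;\tilde U]^\dagger,\quad
\hat A_G=(\bar V-\hat B\bar U)\bar X^\dagger.
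\end{equation}
Let $Z_\iota^0$, $\iota=1,2$, be the matrices \eqref{ham} with $(\hat A,\hat B,\hat A_G)$ in place of $(A,B,A+G)$. Iterate
\begin{equation}\label{iter}
\begin{aligned}
Z_\iota^{j+1}&=\tfrac12\big(Z_\iota^j+(Z_\iota^j)^{-1}\big),\\
P_{1\iota}^j&=-\big((Z_\iota^j+I)[0;I]\big)^\dagger(Z_\iota^j+I)[I;0],\\
K_\iota^j&=R^{-1}\hat B^\tp P_{1\iota}^j.
\end{aligned}
\end{equation}
With $\hat K_\iota=\lim_jK_\iota^j$, the output is $\hat\pi=(\hat K_1,\hat f)$, where
\begin{equation}\label{fhat}
\hat f(t)=(\hat K_2-\hat K_1)e^{(\hat A_G-\hat B\hat K_2)t}\bar x_0.
\end{equation}

\begin{theorem}\label{thmdet}
Assume only (A1) and (A2), and fix a pair of exact triples. There are $\eta_0>0$, $j_0$, $C$ and $\gamma\in(0,1)$ such that, for all data within distance $\eta\le\eta_0$ of this pair, the following hold.
\begin{enumerate}
\item[1)] The iteration \eqref{iter} is well defined and converges.
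\item[2)] For $j\ge j_0$ and $\iota=1,2$,
\[
\|P_{1\iota}^j-P_{1\iota}^*\|+\|K_\iota^j-K_\iota^*\|\le C(\eta+\gamma^{2^j}).
\]
\item[3)] $d(\hat\pi)\le C\eta$.
\end{enumerate}
The assertions for $\iota=1$ involve only $\tilde\cD$. The constants are uniform over compact sets of such models and exact triples.
\end{theorem}
\begin{IEEEproof}
At exact triples, \eqref{ls} returns $(A,B,A+G)$. The pseudoinverse is smooth near a matrix of full rank, so $\|Z_\iota^0-\mathcal H_\iota\|\le C\eta$. For small $\eta_0$, the matrix $Z=Z_\iota^0$ thus lies in a compact set of matrices without imaginary eigenvalues.

Let $\Omega=\mathrm{sign}(Z)$, which is $-I$ on the stable subspace of $Z$ and $I$ on the antistable subspace. It depends smoothly on $Z$. The matrix $W=(Z-\Omega)(Z+\Omega)^{-1}$ has spectral radius less than one, and
\[
Z_\iota^j=(I-W^{2^j})^{-1}(I+W^{2^j})\Omega
\]
for all $j$ \cite[Sec.~5.3]{higham}. By compactness, $\|W^i\|\le C\gamma^i$ for some $\gamma<1$. Therefore $Z_\iota^j\to\Omega$ and
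\[
\|Z_\iota^j-\mathrm{sign}(\mathcal H_\iota)\|\le C(\eta+\gamma^{2^j}).
\]

The kernel of $\mathrm{sign}(\mathcal H_\iota)+I$ is the range of $[I;P_{1\iota}^*]$, which meets the range of $[0;I]$ only in zero. So $(\mathrm{sign}(\mathcal H_\iota)+I)[0;I]$ has full column rank. The second formula of \eqref{iter} is therefore smooth near $\mathrm{sign}(\mathcal H_\iota)$, and its value at that matrix is $P_{1\iota}^*$. This proves 1) and 2).

Finally, the map $M\mapsto e^{Mt}\bar x_0$ is smooth in the norm $\|\cdot\|_\rho$ near any $\rho$-stable matrix. Applying this at $A+G-BK_2^*$ gives 3).
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thmdet} applies with $\eta=0$ to the expected trajectories of \cite{xu}, which satisfy $\dot{\tilde x}=A\tilde x+B\tilde u$ and $\dot{\bar x}=(A+G)\bar x+B\bar u$. The rank conditions there imply that the products $\tilde x_i\tilde x_j$ ($i\le j$) and $\tilde x_i\tilde u_j$ of their components are linearly independent functions, and likewise the products $\bar x_i\bar x_j$ ($i\le j$). A linear relation among the components of $(\tilde x,\tilde u)$, or of $\bar x$, would contradict this after multiplication by a state component. Hence integrals and increments over suitable $n+m$, respectively $n$, intervals form exact triples.

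Both gains are thus recovered without the initial stabilizers of \cite[Thms.~III.1, IV.1]{xu}, and without the restriction $G=\alpha I$, $\Gamma=\beta I$ of the latter theorem. Like the first algorithm of \cite{xu}, and unlike the second, our method estimates the drift coefficients.
\end{remark}

\subsection{Overall design and error bounds}
Algorithm~\ref{alg} collects the steps. It uses neither $\theta_0$, $\Theta$ and $\Pi$ nor the noise statistics.

\begin{algorithm}
\caption{Single-run equilibrium computation}\label{alg}
\KwIn{$N,k,p,T,K^0$, the cost parameters, and $\bar x_0$}
\eIf{$k\le p^2$}{run the first experiment and form $\tilde\cD,\bar\cD$ using \eqref{active}\;}{run the second experiment and form $\tilde\cD,\bar\cD$ using \eqref{passive}\;}
Compute \eqref{ls} and iterate \eqref{iter}\;
\KwOut{$u_i=-\hat K_1x_i-\hat f(t)$, with $\hat f$ from \eqref{fhat}}
\end{algorithm}

In the next theorem, an undefined output counts as an infinite error.

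\begin{theorem}\label{thmup}
Assume (A1)--(A4) and $\max(k,p)\ge2$. There are positive constants $T_0,r_0,C_0,\varepsilon_0$ such that, for all $\theta\in\Theta$, $T\ge T_0$, $0<r\le r_0$ and $C_0/N\le\varepsilon\le\varepsilon_0$, Algorithm~\ref{alg} satisfies
\begin{enumerate}
\item[1)] $\PP_\theta(\|\hat K_1-K_1^*\|>r)\le Ce^{-cqTr^2}$;
\item[2)] $\PP_\theta(\|\hat K_2-K_2^*\|+d(\hat\pi)>r)\le Ce^{-c\cI Tr^2}$;
\item[3)] $\PP_\theta(\text{failure at level }\varepsilon)\le Ce^{-c\cI T\varepsilon}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $\bar\cD^0=\cL[h_1]$ if $k\le p^2$, and $\bar\cD^0=\E\cM[\xi_1]$ otherwise. We show that, for $0<r\le1$,
\begin{align}
\PP_\theta(\|\tilde\cD-\cL[h_0]\|>r)&\le Ce^{-cq\tau r^2},\label{dev1}\\
\PP_\theta(\|\bar\cD-\bar\cD^0\|>r)&\le Ce^{-c\cI\tau r^2}.\label{dev2}
\end{align}
We use the following consequence of the definition of $\cL$. If a Gaussian path $z$ has covariance kernel bounded by $ve^{-c|t-t'|}$, then each entry of $\cL[z]-\cL[\E z]$ is centered Gaussian with variance at most $Cv/\tau$.

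\emph{Step 1: the triple $\tilde\cD$.} Let $\bar a=\mathbf 1^\tp a/N$. In both experiments no probing precedes the pattern $a$. By \eqref{dec} and \eqref{ab},
\[
\E\tilde x=(a^\tp b-\bar a\mathbf 1^\tp b)h_0+\bar a(\mathbf 1^\tp b)h_1=h_0.
\]
By \eqref{cov} we may take $v=C/q$. The Gaussian tail bound gives \eqref{dev1}.

\emph{Step 2: the triple $\bar\cD$ for $k\le p^2$.} Here $p\ge2$, so $\bar a=0$ and $\E x_i(\tau)=a_ih_0(\tau)$. Also, $\cI\le2kp^2/N^2$. Let $a_o=\frac1k\sum_{i\le k}a_i$, which is $0$ for $k\ge2$ and $1$ for $k=1$. By \eqref{dec},
\[
\E y(\tau+t)=\Big(\frac qk-\frac pN\Big)h_0(t)+\frac pNh_1(t)+a_oe^{A_0t}h_0(\tau).
\]
Hence $\E\bar x(t)=h_1(t)+(N/p)a_oe^{A_0t}h_0(\tau)$. The last term is present only for $k=1$, and it changes $\cL$ by at most $CN/(p\tau)\le C/\sqrt{\cI\tau}$.

Since $0\le q/k-p/N\le q/k$, the bound \eqref{cov} shows that the entries of $\cL[\bar x]$ have variance at most
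\[
\frac C\tau\frac{N^2}{p^2}\Big(\frac1k+\frac{q^2}{k^2}\cdot\frac1q\Big)\le\frac{CN^2}{kp^2\tau}\le\frac C{\cI\tau}.
\]
If $\cI\tau r^2$ exceeds a large constant, the bias is at most $r/2$ and \eqref{dev2} follows. Otherwise \eqref{dev2} is trivial for large $C$.

\emph{Step 3: the triple $\bar\cD$ for $k>p^2$.} Here $k\ge2$ and $\cI\le2\kappa^2$. By \eqref{modes}, on $[0,\tau]$ the path $\sqrt k\,y$ has the law of $\sqrt{1-\kappa}\,\xi_0+\sqrt\kappa\,\xi_1$, and $(x_1-x_2)/\sqrt2$ has the law of $\xi_0$. Since $\cM$ is quadratic and $\xi_0,\xi_1$ are independent and centered, $\E\bar\cD=\bar\cD^0$.

Let $z$ be either path. The vector of all $z(j)$ and $\int_j^{j+1}z\,\dd t$ is centered Gaussian of dimension at most $C\tau$. By \eqref{cov}, its covariance matrix has bounded absolute row sums. Each entry of $\tau\cM[z]$ can therefore be written as $g^\tp Hg$, with $g$ standard Gaussian, $\|H\|\le C$ and $\|H\|_{\rm HS}^2\le C\tau$. By the Hanson--Wright inequality \cite{rv}, such a form deviates from its mean by more than $t$ with probability at most
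\[
2\exp\big(-c\min(t^2/\|H\|_{\rm HS}^2,\ t/\|H\|)\big).
\]
Taking $t=c\tau\kappa r$ and using $\kappa r\le1$ proves \eqref{dev2}.

\emph{Step 4: the gains and the gap.} Lemma~\ref{lempe} places the reference triples in a compact set of exact triples. Theorem~\ref{thmdet}, together with \eqref{dev1}, \eqref{dev2} and $\cI\le2q$, gives 1) and 2).

For 3), take $\varepsilon_0\le1$, $C_0\ge N_0$, and $r=c_1\sqrt\varepsilon$ in 2). If $c_1$ is small and $C_0$ is large, then $d(\hat\pi)\le r$ implies $\hat\pi\in\Pi$. By Lemma~\ref{lemgap}, it also implies $\varepsilon_N(\hat\pi)\le\varepsilon$.
\end{IEEEproof}

\begin{remark}
By Theorem~\ref{thmdet}, the same bounds hold if \eqref{iter} is stopped after $C+\log_2\log(1/r)$ iterations, with $r\asymp\sqrt\varepsilon$ in 3). Since the algorithm does not depend on $\Theta$, the bounds 1) and 2) hold uniformly on every compact set of models satisfying (A1)--(A4).
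\end{remark}

\section{Optimality of the data length}\label{sec4}
A lower bound requires that the equilibrium depend on the unknown coupling. We assume the following.
\begin{enumerate}
\item[(A5)] The derivative of $G\mapsto K_2^*\bar x_0$ at $\theta_0$ is not zero.
\end{enumerate}

\begin{remark}\label{remA5}
Conjugating $\mathcal H_2$ by $\left[\begin{smallmatrix}I&0\\P_{12}^*&I\end{smallmatrix}\right]$ gives a block triangular matrix with diagonal blocks $M_*=F+G-SP_{12}^*$ and $-L_*$, where $L_*=F^\tp-P_{12}^*S$. By (A2), both $M_*$ and $L_*$ are Hurwitz. Hence $P_{12}^*$ is smooth in $\theta$. Its derivative $P'$ with respect to $G$ in a direction $E$ is the unique solution of
\[
P'M_*+L_*P'=-P_{12}^*E.
\]
If $P_{12}^*$ is nonsingular, every matrix $P'$ occurs. So (A5) holds whenever $\bar x_0\ne0$ and $P_{12}^*$ is nonsingular.
\end{remark}

Revealing the hidden agents would lose the dependence on $k$, so we must work with the law of the record itself. The next lemma separates the effect of adaptive inputs from that of hidden noise.

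\begin{lemma}\label{lemkl}
Let $W$ be a standard vector Brownian motion. For $\vartheta\in\{\theta,\theta'\}$, let $\zeta_\vartheta$ be a linear image of a centered Gaussian Ornstein--Uhlenbeck process independent of $W$, with covariance operator $\cC_\vartheta$ on $L^2[0,T]$. Let $\alpha_\vartheta(t,Y)$ be nonanticipative, with at most linear growth in $\sup_{t'\le t}|Y(t')|$. Suppose that
\[
\dd Y=\alpha_\vartheta(t,Y)\dd t+\dd Y^0,\quad \dd Y^0=\zeta_\vartheta\dd t+\dd W,
\]
where $Y(0)=Y^0(0)=0$ and $Y$ is adapted to $Y^0$. Then the laws $\PP_\vartheta$ of $Y$ satisfy
\[
\KL(\PP_\theta\|\PP_{\theta'})\le\E_\theta\|\alpha_\theta-\alpha_{\theta'}\|_T^2+\tfrac12\|\cC_\theta-\cC_{\theta'}\|_{\rm HS}^2.
\]
\end{lemma}
The proof is in Appendix~\ref{appB}.

\begin{lemma}\label{leminfo}
Let $\theta=(A_0,B,G)$ and $\theta'=(A_0,B',G')$ lie in $\Theta$. For every $(k,p,T)$-experiment, the joint laws of the record and the seed satisfy
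\[
\KL(\PP_\theta\|\PP_{\theta'})\le CT\big(q\|B-B'\|^2+\cI\|G-G'\|^2\big).
\]
\end{lemma}
\begin{IEEEproof}
Choose $\kappa_0\in(0,1)$ such that $M_\theta=A_0+(1-\kappa)G$ is Hurwitz for all $\kappa\le\kappa_0$ and $\theta\in\Theta$. First suppose that $\kappa\le\kappa_0$.

Write $x_{(N)}=o+s$, where $o=\frac1N\sum_{i\le k}x_i$ is observed and $s=\frac1N\sum_{i>k}x_i$ is hidden. Let $\ell^h=\frac1N\sum_{i>k}\ell_i$, so that $|\ell^h|\le p/N$. Then
\[
\dd s=\big(M_\theta s+(1-\kappa)Go+B\ell^h\big)\dd t+\frac DN\sum_{i>k}\dd w_i.
\]
Thus $s=\bar s_\theta+s_\theta^0$, where
\[
\bar s_\theta(t)=\int_0^te^{M_\theta(t-t')}\big((1-\kappa)Go+B\ell^h\big)(t')\,\dd t'
\]
is a functional of the record and the seed. The process $s_\theta^0$ is centered Gaussian with drift matrix $M_\theta$, and is generated by the hidden initial states and noises.

Condition on the seed and on the observed initial states, whose law does not depend on $\theta$. The processes $Y_i=\Sigma^{-1/2}(x_i-x_i(0))$, $i\le k$, have the form in Lemma~\ref{lemkl}, with
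\begin{align*}
\alpha_{\theta,i}&=\Sigma^{-1/2}\big(A_0x_i+B\ell_i+G(o+\bar s_\theta)\big),\\
\zeta_{\theta,i}&=\Sigma^{-1/2}Gs_\theta^0.
\end{align*}
For a given path $Y^0$, the equation for $Y$ is the closed loop with zero hidden initial states and noises, and with observed noises $\Sigma^{1/2}Y_i^0$. By Definition~\ref{defexp}, $Y$ is therefore adapted to $Y^0$.

Put $\Delta_B=\|B-B'\|$ and $\Delta_G=\|G-G'\|$. Uniform stability gives
\begin{equation}\label{expd}
\|e^{M_\theta t}\|\le Ce^{-ct},\quad\|e^{M_\theta t}-e^{M_{\theta'}t}\|\le C\Delta_Ge^{-ct}.
\end{equation}
The initial covariance and the noise covariance of $s_\theta^0$ both carry the factor $(N-k)/N^2\le1/N$. By \eqref{expd}, each of the $k^2$ blocks of the kernel of $\cC_\theta-\cC_{\theta'}$ is bounded by $CN^{-1}\Delta_Ge^{-c|t-t'|}$. Hence
\begin{equation}\label{hs}
\|\cC_\theta-\cC_{\theta'}\|_{\rm HS}^2\le CT\kappa^2\Delta_G^2.
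\end{equation}

By \eqref{dec}, the part of $o$ caused by probing is at most $Cp/N$ on every path, however the signals are chosen. By \eqref{cov}, the remaining part has second moment at most $Ck/N^2$. Therefore, without conditioning,
\begin{equation}\label{obound}
\E_\theta\|o\|_T^2\le CT(k+p^2)/N^2.
\end{equation}
Young's convolution inequality and \eqref{expd} give, on every path,
\begin{multline*}
\|G(o+\bar s_\theta)-G'(o+\bar s_{\theta'})\|_T^2\\
\le C\Delta_G^2\|o\|_T^2+C(\Delta_G^2+\Delta_B^2)Tp^2/N^2.
\end{multline*}
Only $q$ observed agents are probed. Summing over $i\le k$ and using \eqref{obound} and $kp^2/N^2\le q$, we obtain
\[
\E_\theta\|\alpha_\theta-\alpha_{\theta'}\|_T^2\le CT(q\Delta_B^2+\cI\Delta_G^2).
\]
Lemma~\ref{lemkl}, averaged over the conditioning, and \eqref{hs} prove the claim for $\kappa\le\kappa_0$.

If $\kappa>\kappa_0$, reveal all $N$ states, which cannot decrease relative entropy. The same calculation with $s=0$ and $\zeta=0$ gives the bound $CT\big(p\Delta_B^2+(1+p^2/N)\Delta_G^2\big)$. It remains to note that $p\le q/\kappa_0$ and $1+p^2/N\le\cI/\kappa_0^2$.
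\end{IEEEproof}

\begin{theorem}\label{thmlow}
Assume (A1)--(A4). There are positive constants $r_0,C_0,\varepsilon_0$ such that the following hold for every learner, all $1\le k,p\le N$, $T\ge1$, $0<r\le r_0$ and $C_0/N\le\varepsilon\le\varepsilon_0$.
\begin{enumerate}
\item[1)] If the derivative of $B\mapsto K_1^*$ at $\theta_0$, with $A_0$ fixed, is not zero, then
\[
\sup_{\theta\in\Theta}\PP_\theta(\|\hat K_1-K_1^*\|>r)\ge\tfrac14e^{-CqTr^2}.
\]
\item[2)] Under (A5),
\[
\sup_{\theta\in\Theta}\PP_\theta(\|\hat K_2-K_2^*\|>r)\ge\tfrac14e^{-C\cI Tr^2}.
\]
\item[3)] Under (A5),
\[
\sup_{\theta\in\Theta}\PP_\theta(\text{failure at level }\varepsilon)\ge\tfrac14e^{-C\cI T\varepsilon}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For disjoint events $\mathcal E,\mathcal E'$, the Bretagnolle--Huber inequality \cite[Ch.~2]{tsybakov} gives
\begin{equation}\label{bh}
\max\{\PP_\theta(\mathcal E^c),\PP_{\theta'}((\mathcal E')^c)\}\ge\tfrac14e^{-\KL(\PP_\theta\|\PP_{\theta'})}.
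\end{equation}
Let $E$ be a direction in which the derivative in (A5) is nonzero. Take $\theta=\theta_0$ and $\theta'=\theta_0+(0,0,\lambda E)$ with small $\lambda>0$. By Lemma~\ref{leminfo}, $\KL(\PP_\theta\|\PP_{\theta'})\le C\cI T\lambda^2$.

The two values of $K_2^*$ differ by at least $c\lambda$. If $\lambda=C_1r$ with $C_1$ large, no estimate is within $r$ of both. So \eqref{bh} gives 2). Perturbing $B$ instead of $G$ gives 1) in the same way.

For 3), note that $K_1^*$ does not depend on $G$. By \eqref{mf}, $f^*$ is differentiable with respect to $G$ in the norm $\|\cdot\|_\rho$. Its derivative in the direction $E$ is a continuous function of $t$, whose value at $t=0$ is the nonzero derivative of $K_2^*\bar x_0$. Hence $\|f_\theta^*-f_{\theta'}^*\|_\rho\ge c\lambda$.

Take $\varepsilon_0\le1$ and $C_0\ge\max(1,N_0)$. By Lemma~\ref{lemgap}, success at level $\varepsilon$ implies $\|\hat f-f^*\|_\rho\le C\sqrt\varepsilon$. If $\lambda=C_1\sqrt\varepsilon$ with $C_1$ large, the success events for $\theta$ and $\theta'$ are disjoint, and \eqref{bh} applies. Decreasing $r_0$ and $\varepsilon_0$ keeps $\lambda$ in the required range.
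\end{IEEEproof}

We can now solve Problem~\ref{prob}.

\begin{theorem}\label{thmmain}
Assume (A1)--(A5). There are $C_0,\varepsilon_0>0$ such that, for all $1\le k,p\le N$ with $\max(k,p)\ge2$, all $C_0/N\le\varepsilon\le\varepsilon_0$ and all $0<\delta\le1/8$,
\[
T^*(\varepsilon,\delta)\asymp1+\frac{N^2}{k(k+p^2)}\,\frac{\log(1/\delta)}\varepsilon.
\]
Algorithm~\ref{alg} attains this order. The upper bound does not require (A5).
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{thmup}, any $T\ge\max\{T_0,\log(C/\delta)/(c\cI\varepsilon)\}$ is sufficient. By Theorem~\ref{thmlow}, it is necessary that $C\cI T\varepsilon\ge\log(1/(4\delta))\ge\frac13\log(1/\delta)$. Finally, $T^*\ge1$ by definition.
\end{IEEEproof}

\section{Examples}\label{sec5}
The examples are analytical and involve no simulation.

\subsection{Comparison of access patterns}
Take $n=m=1$, $K^0=0$ and
\begin{gather*}
A=-2,\quad B=G=D=R=\bar x_0=1,\\
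\rho=2,\quad Q=16,\quad\Gamma=5/8.
\end{gather*}
The AREs become $P_{11}^2+6P_{11}-16=0$ and $P_{12}^2+5P_{12}-6=0$. Hence $K_1^*=2$, $K_2^*=1$ and $f^*(t)=-e^{-2t}$. The eigenvalues of $\mathcal H_2$ are $-3$ and $4$, and
\[
\partial K_2^*/\partial G=1/7,\qquad\partial K_1^*/\partial B=6/5.
\]
All hypotheses of Theorems~\ref{thmup} and \ref{thmlow} hold.

Table~\ref{tab} lists the factors that govern the data length for this model, and for any other that satisfies these hypotheses. With two agents, the feedback gain is learned in a time independent of $N$, whereas the equilibrium takes a time of order $N^2$. The pattern $(2,N)$ used in \cite{xu} removes this factor by probing everyone.

If at most $M$ agents are accessed, then $\cI\le2M^3/N^2$, and $k=p=M$ attains this order. For fixed $\varepsilon$ and $\delta$, a data length bounded in $N$ is therefore possible if and only if $M$ is at least of order $N^{2/3}$.

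\begin{table}[!htb]
\centering
\caption{Orders of the data length factors.}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
Observed & Probed & Feedback, $1/q$ & Equilibrium, $1/\cI$\\\hline
$2$&$1$&$1$&$N^2$\\
$k$&$p\le\sqrt k$&$1/p$&$N^2/k^2$\\
$2$&$p$&$1$&$N^2/p^2$\\
$2$&$N$&$1$&$1$\\
$M$&$M$&$1/M$&$N^2/M^3$\\
$N$&$N$&$1/N$&$1/N$\\\hline
\end{tabular}
\end{table}

\subsection{Access to one agent only}
The condition $\max(k,p)\ge2$ cannot be dropped from the bounds on the gains. Let $N=2$ and $k=p=1$, and write
\[
x_1=\tfrac12(x_1-x_2)+\tfrac12(x_1+x_2).
\]
The two summands have drift matrices $A_0$ and $A_1$ and the same input $\ell_1/2$. Their initial states and noises are independent and identically distributed. Exchanging $A_0$ and $A_1$ therefore leaves the law of every experiment unchanged.

Let $\theta_0$ be the scalar model above, but with $G=0$. Every ball about $\theta_0$ contains pairs of models $(A,G)$ and $(A+G,-G)$ with $G\ne0$. Their feedback gains differ, since $K_1^*=F+\sqrt{F^2+16}$ is strictly increasing in $A$. No learner is consistent for both.

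\section{Conclusion}\label{sec6}
For a stable LQG population satisfying (A1)--(A4), a mean field equilibrium can be computed from one noisy run in which as few as two agents are accessed. Under (A5), the required data length is governed by the index $k(k+p^2)/N^2$. Its two terms measure the information in the spontaneous fluctuations of the hidden average and in its response to probing. A fixed two-stage experiment attains the optimal order, so adaptive probing can improve only the constant.

We have not determined that constant or its dependence on the dimensions. The experiment starts from centered states, and a transient with nonzero mean may carry additional information. The lower bound on the Nash gap is restricted to the class $\Pi$, although the lower bounds on the gains hold for all estimators. Unstable populations and sampled measurements are left for future work.

\appendix
\subsection{Proof of Lemma \ref{lemgap}}\label{appA}
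Write $A_c=A-BK_1^*$ and $\Delta=P_{12}^*-P_{11}^*$. All stability bounds below are uniform over $\Theta\times\mathcal K$ by compactness.

\emph{Step 1: the limiting best response.} Let $\mu$ solve
\[
\dot\mu=(A+G-BK)\mu-Bf,\quad\mu(0)=\bar x_0.
\]
Let $\psi$ be the unique solution with $\|\psi\|_\rho<\infty$ of
\begin{equation}\label{adj}
\dot\psi=(\rho I-A_c^\tp)\psi-(P_{11}^*G-Q\Gamma)\mu.
\end{equation}
Both are bounded and Lipschitz functions of $\pi\in\Pi$ in the norm $\|\cdot\|_\rho$.

Let $v$ be adapted to all initial states and noises, with $\|v\|_\rho<\infty$. Define $x$ and $z(v)$ by
\begin{gather*}
\dd x=(A_cx+G\mu+Bv)\dd t+D\dd w_1,\quad x(0)=x_1(0),\\
z(v)=[Q^{1/2}(x-\Gamma\mu);\ R^{1/2}(v-K_1^*x)].
\end{gather*}
Apply It\^o's formula to $e^{-\rho t}(x^\tp P_{11}^*x+2\psi^\tp x)$ and use \eqref{are1} and \eqref{adj}. This gives
\begin{equation}\label{square}
\|z(v)\|_\rho^2=J^\infty+H(v),\quad H(v)=\|R^{1/2}(v-v^*)\|_\rho^2,
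\end{equation}
where $v^*=-R^{-1}B^\tp\psi$ and $J^\infty$ does not depend on $v$.

The policy $\pi$ corresponds to $v^\pi=(K_1^*-K)x^\pi-f$. Here $x^\pi$ has drift $(A-BK)x^\pi+G\mu-Bf$, and its mean is $\mu$. Put $g=(K-K_1^*)\mu+f+v^*$. Then
\begin{align}
H(v^\pi)&=\|R^{1/2}(K-K_1^*)(x^\pi-\mu)\|_\rho^2+\|R^{1/2}g\|_\rho^2\notag\\
&\asymp\|K-K_1^*\|^2+\|g\|_\rho^2,\label{Hg}
\end{align}
because $\Sigma>0$ places the discounted covariance of $x^\pi$ between $cI$ and $CI$.

\emph{Step 2: $H(v^\pi)\asymp d(\pi)^2$.} Subtracting \eqref{are1} from \eqref{are2} yields
\begin{equation}\label{ident}
\Delta(A+G-BK_2^*)=(\rho I-A_c^\tp)\Delta-(P_{11}^*G-Q\Gamma).
\end{equation}
At $\pi=\pi^*$ we thus have $\mu=\bar x^*$, $\psi=\Delta\bar x^*$ and $g=0$. The Lipschitz property gives $\|g\|_\rho\le Cd(\pi)$.

For the converse, set $\chi=\psi-\Delta\mu$. The definition of $g$ reads $K\mu+f=g+K_2^*\mu+R^{-1}B^\tp\chi$. With \eqref{adj} and \eqref{ident}, it gives
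\begin{align*}
\dot\mu&=(A+G-BK_2^*)\mu-S\chi-Bg,\\
\dot\chi&=(\tfrac\rho2I-L_*)\chi+\Delta Bg,
\end{align*}
where $L_*$ is the Hurwitz matrix of Remark~\ref{remA5}. Since $\|\chi\|_\rho<\infty$, solving the second equation backward gives $\|\chi\|_\rho\le C\|g\|_\rho$. The first equation then gives $\|\mu-\bar x^*\|_\rho\le C\|g\|_\rho$. Finally,
\begin{multline*}
f-f^*=g+R^{-1}B^\tp\chi+(K_2^*-K)(\mu-\bar x^*)\\-(K-K_1^*)\bar x^*.
\end{multline*}
So $d(\pi)\le C(\|K-K_1^*\|+\|g\|_\rho)$, and \eqref{Hg} proves the claim.

\emph{Step 3: the finite population.} Let agent $1$ use $u_1=-K_1^*x_1+v$ while the others use $\pi$, and denote its cost by $J^N(v)$. With $x_-=\frac1N\sum_{j\ge2}x_j$ and $\nu=1-1/N$,
\begin{align}
\dd x_1={}&\big((A_c+G/N)x_1+Gx_-+Bv\big)\dd t+D\dd w_1,\notag\\
\dd x_-={}&\big((A-BK+\nu G)x_-+\tfrac\nu NGx_1-\nu Bf\big)\dd t\notag\\
&+\tfrac DN\textstyle\sum_{j\ge2}\dd w_j.\label{others}
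\end{align}
The drift matrix is within $C/N$ of that of $(x,\mu)$. The latter is block triangular with $\rho$-stable diagonal blocks $A_c$ and $A+G-BK$. So the system is uniformly $\rho$-stable for $N\ge N_0$. By superposition,
\[
[Q^{1/2}(x_1-\Gamma x_{(N)});\ R^{1/2}u_1]=z(v)+e+e'(v).
\]
Here $e$ is the response to $x_-(0)-\E x_-(0)$ and $w_2,\dots,w_N$. It is centered, does not depend on $v$, is independent of $(x_1(0),w_1)$, and satisfies $\|e\|_\rho^2\le C/N$. The remainder comes from the $O(1/N)$ changes in the coefficients and the initial mean, so $\|e'(v)\|_\rho\le C(1+\|v\|_\rho)/N$.

Since $v^*$ is deterministic, $z(v^*)$ is independent of $e$ and hence orthogonal to it. Therefore
\[
|\langle z(v),e\rangle_\rho|=|\langle z(v)-z(v^*),e\rangle_\rho|\le C\sqrt{H(v)/N}.
\]
With \eqref{square}, this gives, on every fixed bounded set of $v$,
\begin{equation}\label{sand}
\tfrac12H(v)-C/N\le J^N(v)-J^\infty\le2H(v)+C/N.
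\end{equation}

\emph{Step 4: the gap.} We first check that deviations of bounded cost have bounded $v=u_1+K_1^*x_1$. By (A1), there is $L$ such that $A-LQ^{1/2}$ is $\rho$-stable, and finitely many such $L$ cover $\Theta$. The drift of $x_1$ equals
\begin{multline*}
(A-LQ^{1/2})x_1+(G+LQ^{1/2}\Gamma)(x_-+x_1/N)\\
+LQ^{1/2}(x_1-\Gamma x_{(N)})+Bu_1.
\end{multline*}
The last two terms have $\rho$-norm at most $C\sqrt{J_1}$. Regard them as inputs. Together with \eqref{others}, we again have an $O(1/N)$ perturbation of a block triangular $\rho$-stable system. Hence $\|x_1\|_\rho+\|v\|_\rho\le C(1+\sqrt{J_1})$ for large $N_0$.

The feedback $u_1=-K_1^*x_1+v^*$ belongs to $\mathcal U_1$ and has bounded cost. So \eqref{sand} applies to it and to every better deviation, and
\begin{equation}\label{best}
\Big|\inf_{u_1\in\mathcal U_1}J_1(u_1,\pi)-J^\infty\Big|\le C/N.
\end{equation}

If all agents use $\pi$, then $\|x_{(N)}-\mu\|_\rho^2\le C/N$ because $A+G-BK$ is $\rho$-stable. It follows that $\|x_1-x^\pi\|_\rho^2\le C/N$, because $A-BK$ is $\rho$-stable. The process $v=(K_1^*-K)x_1-f$ thus satisfies $\|v-v^\pi\|_\rho^2\le C/N$. Inserting it in \eqref{sand} and using \eqref{best} gives
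\[
\tfrac14H(v^\pi)-C/N\le\varepsilon_N(\pi)\le4H(v^\pi)+C/N.
\]
Step 2 completes the proof.

\subsection{Proof of Lemma \ref{lemkl}}\label{appB}
By the Kalman--Bucy theorem \cite[Ch.~10]{ls}, the conditional mean of $\zeta_\vartheta(t)$ given the past of $Y^0$ is
\[
(\cF_\vartheta Y^0)(t)=\int_0^t\Phi_\vartheta(t,t')\,\dd Y^0(t'),
\]
with a deterministic $C^1$ kernel. Integration by parts defines the linear map $\cF_\vartheta$ on all continuous paths. The innovation $Y^0-\int\cF_\vartheta Y^0\,\dd t$ is a Brownian motion in the filtration of $Y^0$, which is also the filtration of $Y$. Hence $Y$ is a process of diffusion type with drift
\[
\beta_\vartheta(Y)=\alpha_\vartheta(Y)+\cF_\vartheta\Big(Y-\int\alpha_\vartheta(Y)\,\dd t\Big).
\]
This drift is square integrable in time on every continuous path. So $\PP_\vartheta$ is equivalent to Wiener measure, with the Girsanov density \cite[Ch.~7]{ls}. Linear growth gives finite second moments, and consequently
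\begin{equation}\label{gir}
\KL(\PP_\theta\|\PP_{\theta'})=\tfrac12\E_\theta\|\beta_\theta-\beta_{\theta'}\|_T^2.
\end{equation}
Under $\PP_\theta$, with $g=\alpha_\theta-\alpha_{\theta'}$, we have
\begin{equation}\label{split}
\beta_\theta-\beta_{\theta'}=\Big(g-\cF_{\theta'}\!\int g\,\dd t\Big)+(\cF_\theta-\cF_{\theta'})Y^0.
\end{equation}

To bound the first term, let $g\in L^2[0,T]$ be deterministic for the moment. Compare the laws of $Y^0+\int g\,\dd t$ and $Y^0$, both with hidden process $\zeta_{\theta'}$. By the argument for \eqref{gir}, their relative entropy is $\frac12\|g-\cF_{\theta'}\int g\,\dd t\|_T^2$. Revealing $\zeta_{\theta'}$ cannot decrease it, and the Cameron--Martin formula then gives the value $\frac12\|g\|_T^2$. Hence
\begin{equation}\label{contr}
\Big\|g-\cF_{\theta'}\!\int g\,\dd t\Big\|_T\le\|g\|_T.
\end{equation}
This is a bound on a deterministic linear operator. It therefore holds path by path for the random $g$ in \eqref{split}.

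For the second term, let $\PP_\vartheta^0$ be the law of $Y^0$. Formula \eqref{gir} with $\alpha_\theta=\alpha_{\theta'}=0$ gives
\begin{equation}\label{pass}
\E_\theta\|(\cF_\theta-\cF_{\theta'})Y^0\|_T^2=2\,\KL(\PP_\theta^0\|\PP_{\theta'}^0).
\end{equation}
Integrate the first $j$ elements of the Haar basis of $L^2[0,T]$ against $\dd Y^0$. The resulting vector is centered Gaussian with covariance $I+\cC_\vartheta^{(j)}$, where $\cC_\vartheta^{(j)}\ge0$ is a compression of $\cC_\vartheta$.

The relative entropy of two centered Gaussian laws is the first-order Taylor remainder of $\Lambda\mapsto-\frac12\log\det\Lambda$ between their covariances. On the convex set $\Lambda\ge I$, the second derivative of this function in a symmetric direction $E$ is
\[
\tfrac12\mathrm{tr}\big((\Lambda^{-1}E)^2\big)\le\tfrac12\|E\|_{\rm HS}^2.
\]
The remainder is therefore at most $\frac14\|\cC_\theta-\cC_{\theta'}\|_{\rm HS}^2$. The Haar coordinates generate the $\sigma$-algebra of the path, so letting $j\to\infty$ gives the same bound for $\KL(\PP_\theta^0\|\PP_{\theta'}^0)$.

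Combining this with \eqref{gir}--\eqref{pass} and $\frac12|a+b|^2\le|a|^2+|b|^2$ proves the lemma.

\end{document}
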